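\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{An elementary proof of duality for matching for teams and Wasserstein barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Equilibria of the matching for teams model are characterized by a convex minimization problem and its dual. A short proof of this theorem is given, for arbitrary continuous costs on compact metric spaces. It consists in minimizing one smooth function of finitely many variables: the vanishing of its derivative is exactly the market clearing condition. No duality, minimax or separation theorem is used. Existence of equilibria and convergence of discrete approximations are also recovered.
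\end{abstract}

\section{Introduction}

Optimal transport is a natural language for markets in which heterogeneous agents have to be matched. Let $X$ and $Z$ be compact metric spaces, let $\mu\in\PP(X)$ and $\nu\in\PP(Z)$ be Borel probability measures, and write $\Pi(\mu,\nu)$ for the set of probability measures on $X\times Z$ with these marginals. The Monge-Kantorovich problem with cost $c\in C(X\times Z)$ is
\begin{equation}\tag{MK}
W_c(\mu,\nu):=\inf_{\gamma\in\Pi(\mu,\nu)}\int_{X\times Z}c\,d\gamma .
\end{equation}
In matching for teams there are several first marginals, and the second one is unknown. The data are nonempty compact metric spaces $X_1,\dots,X_I,Z$, measures $\mu_i\in\PP(X_i)$ and costs $c_i\in C(X_i\times Z)$. One considers
\begin{equation}\label{primal}
\inf_{\nu\in\PP(Z)}J(\nu),\qquad J(\nu):=\sum_{i=1}^I W_{c_i}(\mu_i,\nu).
\end{equation}
When all the spaces are a closed ball of $\R^d$ and $c_i(x,z)=\lambda_i|x-z|^2$, the minimizers are the Wasserstein barycenters of Agueh and Carlier \cite{ac}. The dual problem is
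\begin{equation}\label{dual}
\sup\Big\{D(\varphi)\;:\;\varphi\in C(Z)^I,\ \sum_{i=1}^I\varphi_i=0\Big\},\qquad
D(\varphi):=\sum_{i=1}^I\int_{X_i}\varphi_i^{c_i}\,d\mu_i,
\end{equation}
where $\varphi_i^{c_i}$ is the continuous function $\varphi_i^{c_i}(x):=\min_{z\in Z}\{c_i(x,z)-\varphi_i(z)\}$.

\smallskip

Carlier and Ekeland \cite[Theorem 4]{ce} proved that market equilibria are exactly the solutions of this pair of problems, together with the corresponding optimal plans. Carlier, Oberman and Oudet state this result as \cite[Theorem 2.1]{coo} and base their numerical methods on it. Its difficulty lies in the equality of the values of \eqref{primal} and \eqref{dual}. In \cite{ce}, this equality comes from convex duality in $C(Z)$ combined with the Kantorovich duality formula. One can also go through multi-marginal transport duality (see \cite[Section 6]{ce} and Chiappori, McCann and Nesheim \cite{cmn}), apply a minimax theorem, or discretize and invoke linear programming duality. Each of these routes leaves the essential step to another duality theorem. For the related problem of capacity constrained transport, Korman, McCann and Seis \cite{kms} avoid this by a quadratic penalization. Their proof minimizes over an infinite dimensional set and restores the constraints by a weak limit.

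\smallskip

The proof given here uses only finite dimensional calculus. We restrict the qualities to a finite grid and replace each agent's best choice by a logit choice, as in the matching model of Choo and Siow \cite{cs}. The function to be minimized is not new. It is the smoothed dual introduced for computing barycenters by Cuturi and Peyr\'e \cite{cp}, who analyze it by Fenchel-Rockafellar duality, in the semi-discrete form of Dvurechensky et al.\ \cite{ddgun}. The idea of replacing a separation argument by the minimization of a log-sum-exp function is borrowed from the variational proof of Gordan's theorem in Borwein and Lewis \cite[Section 2.2]{bl}. Our contribution is the observation, which we have not found in the literature, that these ideas give a complete and very short proof of the unregularized theorem. The contents are as follows:

\begin{itemize}
\item Section \ref{sec:main} proves the characterization of equilibria under the hypotheses of \cite{coo}. The construction satisfies all the constraints exactly. Consequently no limit of measures or of transfers is taken, and no disintegration or measurable selection is needed.

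\item Section \ref{sec:compl}, which the theorem does not depend on, contains two complements. The same construction yields the existence of equilibria. The convergence result \cite[Proposition 2.2]{coo}, obtained there from Kantorovich duality, is proved directly.
\end{itemize}

\section{Matching for teams and duality}\label{sec:main}

We begin by recalling the model and reducing the theorem to the absence of a duality gap. We then clear the market on a finite grid of qualities. Last, we extend the resulting transfers to all of $Z$.

\subsection{Variational characterization of equilibria}

A team has one member from each of $I$ populations and produces a good of quality $z\in Z$. The types in population $i$ have law $\mu_i$. A member of type $x$ bears the cost $c_i(x,z)$ and receives the transfer $\varphi_i(z)$. The joint law of type and quality in population $i$ is denoted by $\gamma_i$.

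Call a triple $(\varphi,\gamma,\nu)$, with $\varphi\in C(Z)^I$ and $\nu\in\PP(Z)$, \emph{admissible} if the transfers are balanced and the markets clear:
\[
\sum_{i=1}^I\varphi_i=0,\qquad \gamma_i\in\Pi(\mu_i,\nu)\quad(i=1,\dots,I).
\]
It is an \emph{equilibrium} if, in addition, agents choose optimally: for each $i$,
\[
\varphi_i^{c_i}(x)+\varphi_i(z)=c_i(x,z)\quad\text{on the support of }\gamma_i .
\]

\begin{thm}[\cite{ce}; Theorem 2.1 of \cite{coo}]\label{main}
A triple $(\varphi,\gamma,\nu)$ is an equilibrium if and only if the following three conditions hold:
\begin{itemize}
\item $\nu$ is a minimizer in \eqref{primal},
\item $\varphi$ is a maximizer in \eqref{dual},
\item each $\gamma_i$ is an optimal plan for $W_{c_i}(\mu_i,\nu)$.
\end{itemize}
\end{thm}

Both sides of this equivalence include admissibility. Put $K(\gamma):=\sum_i\int c_i\,d\gamma_i$. For an admissible triple, $\sum_i\int\varphi_i\,d\gamma_i=\int\sum_i\varphi_i\,d\nu=0$, so
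\begin{equation}\label{gap}
K(\gamma)-D(\varphi)=\sum_{i=1}^I\int_{X_i\times Z}\big(c_i(x,z)-\varphi_i(z)-\varphi_i^{c_i}(x)\big)\,\gamma_i(dx,dz).
\end{equation}
The integrands are continuous and nonnegative. Hence $D(\varphi)\le K(\gamma)$, with equality precisely at equilibria. Optimizing this inequality over $\varphi$, $\gamma$ and $\nu$ gives $\sup D\le\inf J$, where $\sup D$ is the value of \eqref{dual}. Every admissible triple therefore satisfies
\begin{equation}\label{chain}
D(\varphi)\le\sup D\le\inf J\le J(\nu)\le K(\gamma).
\end{equation}
We have to show that the second inequality is an equality.

\subsection{Market clearing on a grid}

Fix $\eps>0$. By compactness and uniform continuity, there are points $z_1,\dots,z_N\in Z$ such that every $z\in Z$ has an index $k$ with
\begin{equation}\label{net}
|c_i(x,z)-c_i(x,z_k)|\le\eps\quad\text{for all $i$ and all }x\in X_i .
\end{equation}
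Set $\tau:=\eps/N$. For a real $I\times N$ matrix $a$, whose entry $a_{ik}$ plays the role of $\varphi_i(z_k)$, define
\[
L(a):=\tau\sum_{i=1}^I\int_{X_i}\log\Big(\sum_{k=1}^N e^{(a_{ik}-c_i(x,z_k))/\tau}\Big)\mu_i(dx).
\]
Differentiation under the integral sign shows that $L$ is $C^1$, with
\[
\frac{\partial L}{\partial a_{ik}}=m_{ik}:=\int_{X_i}q_{ik}\,d\mu_i,\qquad
q_{ik}(x):=\frac{e^{(a_{ik}-c_i(x,z_k))/\tau}}{\sum_l e^{(a_{il}-c_i(x,z_l))/\tau}} .
\]
Note that $\sum_kq_{ik}=1$. If an agent of type $x$ picks $z_k$ with probability $q_{ik}(x)$, then $m_{ik}$ is the fraction of population $i$ that picks $z_k$.

Let $V$ be the vector space of matrices whose rows and columns all sum to zero. For $a\in V$, the zero row sums give $|a_{ik}|\le N\max_l a_{il}$. Keeping a single term in each logarithm, we obtain
\[
L(a)\ge\sum_i\big(\max_k a_{ik}-\|c_i\|_\infty\big)\ge\frac1N\max_{i,k}|a_{ik}|-\sum_i\|c_i\|_\infty .
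\]
So $L$ attains its minimum over $V$. From now on $a$ is a minimizer, and the gradient $m$ at $a$ is orthogonal to $V$.

Put $\nu_k:=\frac1I\sum_i m_{ik}$ and $h_{ik}:=m_{ik}-\nu_k$. The columns of $h$ sum to zero by definition. So do its rows, since each row of $m$ sums to one. Thus $h\in V$, and
\[
0=\sum_{i,k}m_{ik}h_{ik}=\sum_{i,k}h_{ik}^2+\sum_k\nu_k\sum_ih_{ik}=\sum_{i,k}h_{ik}^2 .
\]
Hence $m_{ik}=\nu_k$ for every $i$, which says that the market clears:
\begin{equation}\label{clear}
\gamma_i:=\sum_k(q_{ik}\,\mu_i)\otimes\delta_{z_k}\in\Pi(\mu_i,\nu),\qquad\text{where }\nu:=\sum_k\nu_k\delta_{z_k}.
\end{equation}

These random choices are nearly optimal. Consider the least net cost on the grid and the loss incurred by picking $z_k$:
\[
u_i(x):=\min_k\{c_i(x,z_k)-a_{ik}\},\qquad r_{ik}(x):=c_i(x,z_k)-a_{ik}-u_i(x)\ge0 .
\]
We have $q_{ik}=e^{-r_{ik}/\tau}/\sum_le^{-r_{il}/\tau}\le e^{-r_{ik}/\tau}$, because at each $x$ one of the $r_{il}$ vanishes. Since $re^{-r/\tau}\le\tau$, it follows that $\sum_kq_{ik}r_{ik}\le N\tau=\eps$. Using $m_{ik}=\nu_k$ and $\sum_ia_{ik}=0$, we get
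\begin{equation}\label{upper}
K(\gamma)=\sum_{i,k}\int_{X_i}q_{ik}\,(u_i+r_{ik}+a_{ik})\,d\mu_i\le\sum_i\int_{X_i}u_i\,d\mu_i+I\eps .
\end{equation}

\subsection{Absence of a duality gap}

To obtain transfers on all of $Z$, we use the customary double $c$-transform (compare the proof of \cite[Proposition 1]{ce}). Define
\begin{equation}\label{phi}
\psi_i(z):=\min_{x\in X_i}\{c_i(x,z)-u_i(x)\},\qquad \varphi_i:=\psi_i-\frac1I\sum_j\psi_j .
\end{equation}
The $\varphi_i$ are continuous and sum to zero. Given $z$, choose $k$ as in \eqref{net}. Since $c_j(x,z_k)-u_j(x)\ge a_{jk}$, we have $\psi_j(z)\ge a_{jk}-\eps$ for every $j$, and so $\frac1I\sum_j\psi_j(z)\ge-\eps$. Therefore
\[
\varphi_i(z)\le\psi_i(z)+\eps\le c_i(x,z)-u_i(x)+\eps\quad\text{for all }x,z,
\]
that is, $\varphi_i^{c_i}\ge u_i-\eps$. Together with \eqref{clear} and \eqref{upper}, this proves:

\begin{prop}\label{approx}
For every $\eps>0$ there is an admissible triple with $K(\gamma)\le D(\varphi)+2I\eps$.
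\end{prop}

\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{approx} and \eqref{chain} give $\sup D=\inf J$. Now take any admissible triple. By \eqref{gap}, it is an equilibrium if and only if the two ends of \eqref{chain} coincide. This happens if and only if $D(\varphi)=\sup D$, $J(\nu)=\inf J$ and $K(\gamma)=J(\nu)$. As $\int c_i\,d\gamma_i\ge W_{c_i}(\mu_i,\nu)$ for each $i$, the last equality means that every $\gamma_i$ is optimal.
\end{proof}

\section{Existence and approximation}\label{sec:compl}

The two complements below use standard compactness results: the Arzel\`a-Ascoli theorem, and the sequential weak $*$ compactness of the probability measures on a compact metric space.

\subsection{Existence of equilibria}

The triples of Proposition \ref{approx} are approximate equilibria in the sense of Neufeld and Xiang, and we pass to the limit as in \cite[Theorem 2.1]{nx}. By \eqref{phi}, whatever the value of $\eps$,
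\[
|\varphi_i(z)-\varphi_i(z')|\le2\max_j\max_{x\in X_j}|c_j(x,z)-c_j(x,z')| .
\]
Fix $z_0\in Z$ and subtract $\varphi_i(z_0)$ from $\varphi_i$. These constants sum to zero, so admissibility and $D(\varphi)$ are unaffected. The transfers are now uniformly bounded and equicontinuous. Along some sequence $\eps\to0$, they converge uniformly, while $\nu$ and the $\gamma_i$ converge weakly $*$. Admissibility is preserved, and both $K$ and $D$ pass to the limit, the latter because the $c_i$-transform is $1$-Lipschitz for the uniform norm. The limit satisfies $K(\gamma)=D(\varphi)$. It is thus an equilibrium, and both \eqref{primal} and \eqref{dual} have solutions.

\subsection{Approximation and convergence}

We now let the data vary. By a modulus we mean a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that tends to $0$ at $0$. For $\mu,\mu'\in\PP(X)$, write $W_\omega(\mu,\mu')$ for the transport cost associated with $\omega(d(x,x'))$. If $c\in C(X\times Z)$ has modulus $\omega$ in $x$, uniformly in $z$, then
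\begin{equation}\label{stab}
|W_c(\mu',\nu)-W_c(\mu,\nu)|\le W_\omega(\mu,\mu').
\end{equation}
This follows from a finite form of the classical gluing of plans (see \cite[Lemma 7.6]{villani} for the general one). Take $\gamma(dx,dz)\in\Pi(\mu,\nu)$ and $\theta(dy,dx')\in\Pi(\mu,\mu')$. Partition $X$ into finitely many Borel cells $A$ of diameter at most $\delta$, and set
\[
\rho:=\sum_{A:\ \mu(A)>0}\frac{\gamma|_{A\times Z}\otimes\theta|_{A\times X}}{\mu(A)} .
\]
The $(x,z)$-marginal of $\rho$ is $\gamma$ and its $(y,x')$-marginal is $\theta$, so its $(x',z)$-marginal lies in $\Pi(\mu',\nu)$. Moreover $x$ and $y$ belong $\rho$-almost everywhere to the same cell, whence
\[
c(x',z)\le c(x,z)+\omega(\delta)+\omega(d(y,x'))\qquad\rho\text{-a.e.}
\]
Integrating, optimizing over $\gamma$ and $\theta$ and letting $\delta\to0$ gives $W_c(\mu',\nu)\le W_c(\mu,\nu)+W_\omega(\mu,\mu')$. Exchanging $\mu$ and $\mu'$ gives \eqref{stab}. The same estimate holds in the second marginal, by symmetry.

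Next, $W_\omega(\mu,\mu^n)\to0$ whenever $\mu^n\rightharpoonup^*\mu$. Indeed, the cells can be chosen with $\mu$-negligible boundaries, by starting from a finite cover by small balls with this property. Then $\mu^n(A)\to\mu(A)$ for each cell. Couple a mass $\min(\mu(A),\mu^n(A))$ inside each cell, and couple the remaining mass, which tends to $0$, arbitrarily. Since $\omega(\diam X)<\infty$, this gives $\limsup_nW_\omega(\mu,\mu^n)\le\omega(\delta)$ for every $\delta>0$.

Suppose now that $c_i^n\in C(X_i\times Z)$ converges uniformly to $c_i$, and that $\mu_i^n\in\PP(X_i)$ converges weakly $*$ to $\mu_i$. The sequence $(c_i^n)_n$ is equicontinuous. Let $\omega_i$ and $\sigma_i$ be common moduli for it in $x$ and in $z$ respectively, and put
\[
J_n(\nu):=\sum_iW_{c_i^n}(\mu_i^n,\nu),\qquad
e_n:=\sum_i\big(\|c_i-c_i^n\|_\infty+W_{\omega_i}(\mu_i,\mu_i^n)\big).
\]
By the previous paragraph, $e_n\to0$.

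\begin{prop}[Proposition 2.2 of \cite{coo}]
For all $\nu,\nu_n\in\PP(Z)$,
\begin{equation}\label{cv}
|J(\nu)-J_n(\nu_n)|\le e_n+\sum_iW_{\sigma_i}(\nu,\nu_n).
\end{equation}
Consequently:
\begin{itemize}
\item $\nu_n\rightharpoonup^*\nu$ implies $J_n(\nu_n)\to J(\nu)$,
\item $|\inf J-\inf J_n|\le e_n$,
\item any sequence of minimizers $\nu_n$ of $J_n$ has a subsequence converging weakly $*$ to a minimizer of $J$.
\end{itemize}
\end{prop}

\begin{proof}
Replacing $c_i$ by $c_i^n$ changes $W_{c_i}(\mu_i,\nu)$ by at most $\|c_i-c_i^n\|_\infty$. Applying \eqref{stab} to each marginal in turn then gives \eqref{cv}, and the first assertion follows. Taking $\nu_n=\nu$ gives the second. For the third, extract a subsequence converging to some $\nu$. Along it, $J(\nu)=\lim J_n(\nu_n)=\lim(\inf J_n)=\inf J$.
\end{proof}

\end{document}
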